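\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\NPPP}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}

\begin{document}

\title{\bf Huge tables with distinct layers and variable sides are
\NPPP-complete via trigonometric integer Carath\'eodory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The huge table problem asks for an $l\times m\times n$ table with given line sums,
where $n$ is encoded in binary. Such tables are usually written down by repeating a
few layers many times. We ask what happens when repetition is bounded or forbidden,
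and $l,m$ are variable. We show that every feasible instance still has a solution of
polynomial description length, from which the multiplicity of any layer is computable
in polynomial time. We then show that deciding feasibility is \NPPP-complete, and that so
is recognizing binary-encoded degree sequences of uniform hypergraphs of variable edge
size. The main tool is an integer Carath\'eodory theorem with upper bounds: there is
always a solution in which few multiplicities are strictly between their bounds, and the
sign of a short trigonometric polynomial tells which bound each of the others attains.
\end{abstract}

\section{Introduction}

The three-way table problem asks for a nonnegative integer $l\times m\times n$ array
with prescribed line sums. It is NP-complete, see \cite{DO}. In its {\em huge} version,
see \cite{OS}, the number $n$ of $l\times m$ layers is encoded in binary, and the layers
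come in $t$ types, a type being a choice of row and column sums. Onn \cite{Onn} proved
that the huge problem is fixed-parameter tractable with parameters $l,m$, and also with
parameters $l,t$. He showed that the {\em symmetric} case $t=1$ is solvable in polynomial
time even for variable $l$ and $m$.

A huge table is too long to print, and the algorithm of \cite{Onn} returns polynomially
many layers together with their multiplicities. Sparse solutions of this kind are also
returned by the algorithm of Goemans and Rothvoss \cite{GR} for bin packing and integer
cones, by its extensions in \cite{KKLMO}, and by the recent fixed-parameter algorithm
of \cite{JOS}, which builds on \cite{KK}. In all of these, a layer or a packing pattern
may be repeated at will.

Here we ask what happens if no layer may be repeated, or more generally, if the number of
repetitions is bounded. Every solution may then involve exponentially many different
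layers. Is there nevertheless a solution which can be written down? And how hard is it to
decide whether a solution exists? We answer both questions for variable $l$, $m$ and $t$.
(Section 3 has the precise definitions.)

\vskip.2cm\noindent{\bf Theorem \ref{tables}}\hskip.2cm {\em
Consider the huge $l\times m\times n$ table problem with $t$ types and bounded
repetitions, with $l,m,t$ variable and unary-encoded and all other data binary-encoded.
\begin{enumerate}
\item
Every feasible instance has a solution with a representation of polynomial length,
from which the multiplicity of any given layer is computable in polynomial time.
\item
Deciding feasibility is \NPPP-complete. It remains so for symmetric
$2\times m\times n$ tables with distinct layers and all column sums equal to $1$.
\end{enumerate}}

Recall that \NPPP\ consists of the problems solvable in nondeterministic polynomial time
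with an oracle for PP, or equivalently, for the counting class \#P. It lies in PSPACE and
contains the polynomial hierarchy \cite{Tod}. So the problem is not in NP, nor anywhere in
that hierarchy, unless the hierarchy collapses. Hardness always refers to polynomial-time
many-one reductions.

The theorem applies to degree sequences of hypergraphs without repeated edges. Deza, Levin,
Meesum and Onn \cite{DLMO} proved that recognizing them is NP-complete for $3$-uniform
hypergraphs. When the edge size is variable, a realization may have exponentially many
edges. In this regime, Gopalan, Nisan and Roughgarden \cite{GNR} proved \#P-hardness of a
fractional relative of the problem, membership in the polytope of Chow parameters. In the
other direction, scaling up the threshold circuits for unary subset sum of \cite{EJT}
places the problem somewhere in the counting hierarchy. We determine its exact complexity.

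\vskip.2cm\noindent{\bf Corollary \ref{hypergraphs}}\hskip.2cm {\em
Deciding if a binary-encoded vector is the degree sequence of a $k$-uniform hypergraph
without repeated edges, with $k$ part of the input, is \NPPP-complete.}

\vskip.3cm
Our main tool concerns arbitrary sets of integer points. For positive integers $d,\Delta$ let
$$B\ :=\ \{-\Delta,\dots,\Delta\}^d\,,\qquad L\ :=\ d\ln(10d\Delta)\ .$$
Let $S\subseteq B$, and give each $x\in S$ a bound $c_x\in\{1,2,\dots\}\cup\{\infty\}$.
A {\em bounded decomposition} of $a\in\Z^d$ is an expression $a=\sum_{x\in S}\lambda_xx$
with integers $0\leq\lambda_x\leq c_x$.

If all bounds are infinite, this is the monoid decomposition of \cite{Onn}, and the integer
Carath\'eodory theorem of Eisenbrand and Shmonin \cite{ES} says that $O(L)$ nonzero
multiplicities suffice. With finite bounds their argument still puts all but $O(L)$
multiplicities at one of their two bounds. But it does not say at which one, and this is
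one bit for each of exponentially many points. For real multiplicities, linear programming
decides between the bounds by the sign of a reduced cost. Proximity to the linear program
does not carry this over to integers, since the distance bound $d(2d\Delta+1)^d$ of
\cite{EW} exceeds $|B|$. Nor is convexity of $S$ enough to make the real relaxation exact:
the sums of $n$ distinct integer points of a three-dimensional polytope can miss
integer points of their convex hull \cite{Lem}. We show that the bounds can always be
selected by the sign of a short trigonometric polynomial.

\vskip.2cm\noindent{\bf Theorem \ref{tic}}\hskip.2cm {\em
If $a$ has a bounded decomposition over $S\subseteq B$, then it has one for which there are
a set $E\subseteq S$ with $|E|\leq 3L$ and a trigonometric polynomial $\varphi$, with
$O(L^5)$ terms and binary-encoding length $O(L^6)$, such that every $x\in S\setminus E$ satisfies
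$$\varphi(x)\geq1\ \mbox{ and }\ \lambda_x=0\,,\qquad\mbox{or}\qquad
\varphi(x)\leq-1\ \mbox{ and }\ \lambda_x=c_x\ .$$
If all bounds equal $1$ then we can take $E=\emptyset$.}

\vskip.2cm
No convexity or unimodularity is assumed, and the estimates do not depend on $a$ or on the
bounds. The theorem asserts existence, and gives no efficient way to find $\varphi$.
It implies, for instance, that every Boolean function has {\em exactly} the same Chow
parameters as some Boolean function with a polynomial-size circuit (Corollary \ref{chow}).

Section 2 contains the proof of Theorem \ref{tic} and an extension to several disjoint
sets. Section 3 treats tables, hypergraphs and huge $n$-fold programs.
Section 4 lists some questions which remain open.

\section{Trigonometric integer Carath\'eodory}

We keep the notation $B$ and $L$, and note that $L\geq\ln10>2.3$. We write $\theta x$ for
the inner product, and put $e(\tau):=\exp(2\pi\sqrt{-1}\,\tau)$. Let
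$$\eps\ :=\ \frac1{16L^2}\ <\ 0.012\,,\qquad r\ :=\ \lceil 2^{11}L^5\rceil\,,
\qquad q\ :=\ 4r(d\Delta+1)\ .$$
A {\em short trigonometric polynomial} is a function of the form
$$\varphi(x)\ =\ \sum_{j=1}^r\cos 2\pi(\theta^jx+\tau_j)\ ,$$
where the numbers $\tau_j$ and the entries of the vectors $\theta^j$ are multiples of $1/q$
in $[0,1)$. Its binary-encoding length is $O(rd\log q)=O(L^6)$. Given $\varphi$ and $x\in B$,
we can approximate $\varphi(x)$ to within $\frac12$ in polynomial time, which determines its
sign whenever $|\varphi(x)|\geq1$.

Let $\gamma:=(1,2\Delta+1,\dots,(2\Delta+1)^{d-1})$. The map $x\mapsto\gamma x$ is a bijection
from $B$ onto a set of $|B|$ consecutive integers, and we order $B$ by this map. Note that
\begin{equation}\label{box}
1+\ln|B|\ =\ 1+d\ln(2\Delta+1)\ \leq\ L\ .
\end{equation}
Let $x^1<\dots<x^N$ be points of $B$. Call a sign vector $\sigma\in\{-1,1\}^N$ {\em reduced}
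if for every nonempty $I\subseteq\{1,\dots,N\}$,
$$\sum_{i\in I}\sigma_ix^i=0\qquad\mbox{implies}\qquad\sigma_{\max I}=1\ .$$
Reduced sign vectors will arise from lexicographically minimal decompositions.

\vskip.2cm
We first record the classical logarithmic estimate for partial Fourier sums.

\begin{lemma}\label{partial}
Let $x^1<\dots<x^N$ be in $B$, let $\alpha_1,\dots,\alpha_N$ be real, and put
$F_k(\theta):=\sum_{i\leq k}\alpha_ie(\theta x^i)$. If $|F_N|\leq\eps$ on $\R^d$ then
$|F_k|\leq L\eps$ on $\R^d$ for all $k$.
\end{lemma}
\begin{proof}
Let $k\geq1$ and let $D(\tau):=\sum_s e(-s\tau)$, where $s$ runs over the integers from
$\min_{x\in B}\gamma x$ to $\gamma x^k$. By orthogonality,
$$F_k(\theta)\ =\ \int_{-1/2}^{1/2}F_N(\theta+\tau\gamma)D(\tau)\,d\tau\ .$$
Since $D$ is a geometric sum with at most $|B|$ terms, we have
$|D(\tau)|\leq\min\{|B|,1/(2|\tau|)\}$ on this interval. So the integral of $|D|$ is at
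most $1+\ln|B|$, and \eqref{box} applies.
\end{proof}

The next lemma is the heart of the argument. It says that a reduced sign vector has a large
Fourier coefficient with respect to {\em every} probability distribution on the points.
Counting vanishing subsums by averaging a product of exponentials goes back at least to
Erd\H{o}s and Heilbronn \cite{EH}. We follow a weighted count of this kind as the points are
added in order. If all Fourier coefficients are small, then the count must grow at almost the
largest possible rate. But it cannot grow at the negative points, which carry about half the weight.

\begin{lemma}\label{fourier}
Let $\sigma$ be a reduced sign vector on points $x^1<\dots<x^N$ of $B$. For every
$\mu\in\R_+^N$ with $\sum_i\mu_i=1$ there is a $\theta\in\R^d$ with
$\left|\sum_i\mu_i\sigma_ie(\theta x^i)\right|\geq\eps$.
\end{lemma}
\begin{proof}
Let $F_k(\theta):=\sum_{i\leq k}\mu_i\sigma_ie(\theta x^i)$ and suppose that $|F_N|<\eps$
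everywhere. All integrals below are over $[-\frac12,\frac12]^d$. Parseval's identity, which
applies since the points are distinct, and evaluation at $\theta=0$, give
\begin{equation}\label{small}
\sum_i\mu_i^2\ =\ \int|F_N|^2\ \leq\ \eps^2\,,\qquad
\sum_{i:\,\sigma_i=1}\mu_i\ =\ \frac{1+F_N(0)}2\ \leq\ 0.51\ .
\end{equation}
Put $z:=4L$, and for $k=0,\dots,N$ define
$$P_k(\theta)\ :=\ \prod_{i\leq k}\bigl(1+z\mu_i\,e(\sigma_i\theta x^i)\bigr)\,,\qquad
G_k\ :=\ \int P_k\ .$$
Expanding the product shows that
\begin{equation}\label{count}
G_k\ =\ \sum\left\{\prod_{i\in I}z\mu_i\ :\ I\subseteq\{1,\dots,k\}\,,\
\sum_{i\in I}\sigma_ix^i=0\right\}\ .
\end{equation}
In particular $G_k$ is real, and $G_0=1$.

We first show that there is almost no cancellation in these integrals. By \eqref{small} we
have $z\mu_i\leq z\eps<\frac12$. For complex $|w|\leq\frac12$ the principal logarithm satisfies
$|\log(1+w)-w|\leq|w|^2$. Hence
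\begin{equation}\label{exponent}
P_k(\theta)\ =\ \exp\left(z\sum_{i\leq k}\mu_i\cos(2\pi\theta x^i)
\ +\ \sqrt{-1}\,z\,{\rm Im}\,F_k(\theta)\ +\ \rho_k(\theta)\right)\ ,
\end{equation}
where $|\rho_k(\theta)|\leq z^2\sum_i\mu_i^2\leq z^2\eps^2=\eps$. Here we used that the cosine
is even and the sine is odd. By Lemma \ref{partial}, the imaginary part of the exponent has
absolute value at most $zL\eps+\eps=\frac14+\eps<0.27$. Since $\cos0.27>0.95$, we obtain
${\rm Re}\,P_k\geq0.95\,|P_k|$ everywhere, and so
\begin{equation}\label{positive}
G_k\ \geq\ 0.95\int|P_k|\ ,\qquad k=0,\dots,N\ .
\end{equation}

Now we bound $G_N$ from above. If $\sigma_k=-1$ then, as $\sigma$ is reduced, no set $I$ in
\eqref{count} contains $k$, and so $G_k=G_{k-1}$. If $\sigma_k=1$ then \eqref{positive} gives
$$G_k-G_{k-1}\ =\ z\mu_k\int e(\theta x^k)P_{k-1}(\theta)\,d\theta
\ \leq\ \frac{z\mu_k}{0.95}\,G_{k-1}\ .$$
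Together with \eqref{small}, this yields $\ln G_N\leq 0.51z/0.95<2.2L$.

Finally we bound $G_N$ from below. The cube $\|\theta\|_\infty\leq1/(20d\Delta)$ has volume
$(10d\Delta)^{-d}=\exp(-L)$. On this cube $\cos(2\pi\theta x^i)\geq\cos(\pi/10)>0.95$ for all
$i$, and so $|P_N|\geq\exp(3.8L-\eps)$ by \eqref{exponent}. Therefore \eqref{positive} gives
$$\ln G_N\ \geq\ \ln0.95+3.8L-\eps-L\ >\ 2.8L-0.07\ .$$
As $L>2.3$, the two bounds contradict each other.
\end{proof}

We pass from correlation to sign representation by the familiar method of duality and
sampling, used for threshold circuits and in boosting, see \cite{BS,Fre}.

\begin{lemma}\label{sign}
For every reduced sign vector $\sigma$ on points $x^1<\dots<x^N$ of $B$ there is a short
trigonometric polynomial $\varphi$ with $\sigma_i\varphi(x^i)\geq1$ for all $i$.
\end{lemma}
\begin{proof}
We may assume $N\geq1$. Let $K\subset\R^N$ be the convex hull of the compact set of vectors
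$\bigl(\sigma_i\cos2\pi(\theta x^i+\tau)\bigr)_{i=1}^N$ with $\theta\in\R^d$ and $\tau\in\R$.
We claim that $K$ meets the set $\{y:y_i\geq\eps\mbox{ for all }i\}$. Otherwise, strict
separation gives $\mu\in\R_+^N$ with $\sum_i\mu_i=1$ and $\mu y<\eps$ for all $y\in K$.
Take $\theta$ from Lemma \ref{fourier}, and take $\tau$ such that
$e(\tau)\sum_i\mu_i\sigma_ie(\theta x^i)$ is real and positive. The corresponding $y\in K$
has $\mu y\geq\eps$, a contradiction.

So there is a finitely supported distribution on pairs $(\theta,\tau)$ under which
$\sigma_i\cos2\pi(\theta x^i+\tau)$ has mean at least $\eps$ for every $i$. Draw $r$
independent pairs $(\theta^j,\tau_j)$ from it. By Hoeffding's inequality for variables in
$[-1,1]$, for each $i$,
$$\Pr\left[\sigma_i\sum_{j=1}^r\cos2\pi(\theta^jx^i+\tau_j)\leq\frac{r\eps}2\right]
\ \leq\ \exp\left(-\frac{r\eps^2}8\right)\ \leq\ \exp(-L)\ .$$
Since $N<\exp(L)$ by \eqref{box}, some outcome makes all $N$ signed sums larger than
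$r\eps/2>2$. Round each $\tau_j$ and each entry of each $\theta^j$ to a nearest multiple
of $1/q$, and reduce modulo $1$. At any point of $B$ this changes each term by at most
$\pi(d\Delta+1)/q<1/r$, so all signed sums remain larger than $1$.
\end{proof}

We are ready for the main theorem of this section. The bound on $|E|$ is the pigeonhole
argument of \cite{ES}, applied to a lexicographically minimal solution as in \cite{ADEOW}.

\begin{theorem}\label{tic}
If $a$ has a bounded decomposition over $S\subseteq B$, then it has one for which there are
a set $E\subseteq S$ with $|E|\leq 3L$ and a short trigonometric polynomial $\varphi$
such that every $x\in S\setminus E$ satisfies
$$\varphi(x)\geq1\ \mbox{ and }\ \lambda_x=0\,,\qquad\mbox{or}\qquad
\varphi(x)\leq-1\ \mbox{ and }\ \lambda_x=c_x\ .$$
If all bounds equal $1$ then we can take $E=\emptyset$.
\end{theorem}
\begin{proof}
Compare two bounded decompositions of $a$ by their multiplicities at the largest point of $S$
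where they differ. This is a well-ordering. Let $\lambda$ be the least decomposition, and let
$E:=\{x\in S:0<\lambda_x<c_x\}$, which is empty if all bounds equal $1$.

Suppose two different subsets of $E$ have the same sum, and let $\delta$ be the difference of
their indicator vectors. Then $\lambda+\delta$ and $\lambda-\delta$ are bounded decompositions
of $a$, and one of them precedes $\lambda$, which is impossible. So all subset sums of $E$ are
different. Each of their coordinates ranges in an interval of length at most $|E|\Delta$, and
so $2^{|E|}\leq(|E|\Delta+1)^d$. With $y:=|E|/d$ we get
$2^y\leq(y+1)d\Delta\leq2^{1+y/2}d\Delta$. Hence $|E|\leq2d\log_2(2d\Delta)\leq3L$.

For $x\in S\setminus E$ put $\sigma_x:=1$ if $\lambda_x=0$ and $\sigma_x:=-1$ if
$\lambda_x=c_x$. Let $I\subseteq S\setminus E$ be nonempty with $\sum_{x\in I}\sigma_xx=0$.
Adding $\sigma_x$ to $\lambda_x$ for all $x\in I$ gives another bounded decomposition of $a$.
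It does not precede $\lambda$, so the largest point of $I$ has sign $1$. Thus $\sigma$ is
reduced, and Lemma \ref{sign} provides $\varphi$.
\end{proof}

Ordinary polynomials cannot replace trigonometric ones, even on the line.

\begin{example}
Let $d=1$, $M:=2K+1$ and $S:=\{kM\pm1:k=1,\dots,K\}$, with all bounds $1$, and let
$a:=\sum_{k=1}^K(kM-1)$. Reducing modulo $M$ shows that the only bounded decomposition of $a$
uses all points $kM-1$ and no others. A polynomial with the right signs outside $E$ has a root
between $kM-1$ and $kM+1$ for at least $K-|E|$ values of $k$. So its degree plus $|E|$ is at
least $K=\Omega(\sqrt\Delta)$, where $\Delta=KM+1$. On the other hand, $\sin(2\pi x/M)$ has the
right sign at every point of $S$.
\end{example}

We next turn to Boolean functions. The {\em Chow parameters} of $f:\{0,1\}^p\to\{0,1\}$ are the
cardinality and the sum of $f^{-1}(1)$, which carry the same information as its Fourier
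coefficients of degree at most one. Boosting gives simple bounded functions which match such
coefficients approximately, see \cite{DDFS,TTV}, and Carath\'eodory's theorem matches them
exactly by an average of few threshold functions. We obtain an exact match by a Boolean function.

\begin{corollary}\label{chow}
For every $f:\{0,1\}^p\to\{0,1\}$ and $1\leq k\leq p$ there is an $f':\{0,1\}^p\to\{0,1\}$,
computed by a circuit of size polynomial in $d:=\sum_{i\leq k}\binom pi$, whose Fourier
coefficients of degree at most $k$ equal those of $f$.
\end{corollary}
\begin{proof}
Let $v(x)\in\{0,1\}^d$ list the values at $x$ of all squarefree monomials of degree at most $k$.
The map $v$ is injective, and $a:=\sum_xf(x)v(x)$ determines the coefficients in question. Apply
Theorem \ref{tic} to $a$ and the image of $v$, with all bounds $1$, and let $f'(x)=1$ if and only
if $\varphi(v(x))<0$. A polynomial-time evaluation of this sign, with $\varphi$ built in, gives
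the circuit.
\end{proof}

The section ends with a version for several disjoint sets. It is an integer counterpart of the
pairwise linear separation of optimal partitions in \cite{BHR}. Let $S_1,\dots,S_t\subseteq B$
and $S_0:=B$. A {\em coloring} is a map $\chi:B\to\{0,\dots,t\}$ with $x\in S_{\chi(x)}$ for all
$x$. Its {\em class sums} are the vectors $\sum\{x:\chi(x)=k\}$.

\begin{corollary}\label{colors}
For every coloring there are a coloring $\chi$ with the same class sums, and short trigonometric
polynomials $\varphi_{j,k}$ for $0\leq j<k\leq t$, such that each $x\in S_j\cap S_k$ satisfies
$\varphi_{j,k}(x)\geq1$ if $\chi(x)=j$, and $\varphi_{j,k}(x)\leq-1$ if $\chi(x)=k$. Given these
polynomials, $x$, and the set $\{k:x\in S_k\}$, we can compute $\chi(x)$ in polynomial time.
\end{corollary}
\begin{proof}
Let $\chi$ be the least coloring with the given class sums, comparing colorings at the largest
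point where they differ. Fix $j<k$. Among the points of $S_j\cap S_k$, give those of color $j$
sign $1$ and those of color $k$ sign $-1$. If a nonempty set of them has signed sum zero, then
exchanging $j$ and $k$ on this set gives a coloring with the same class sums. By minimality, the
largest point of the set has sign $1$. So Lemma \ref{sign} gives $\varphi_{j,k}$. Among the
colors allowed at $x$, the color $\chi(x)$ wins its comparison with each of the others, and
therefore it is the only color to do so.
\end{proof}

\section{Huge tables with distinct layers are \NPPP-complete}

An instance of the {\em huge table problem with bounded repetitions} consists of vertical sums
$w\in\Z_+^{l\times m}$ and, for $k=1,\dots,t$, column sums $u^k\in\Z_+^m$, row sums
$v^k\in\Z_+^l$, and positive integers $n_k$ and $c_k$. The entries of these data are encoded in
binary, and the pairs $(u^k,v^k)$ are different from one another. The {\em layers of type $k$}
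are the members of
$$S_k\ :=\ \left\{z\in\Z_+^{l\times m}\ :\ \sum_iz_{i,j}=u^k_j\,,\ \sum_jz_{i,j}=v^k_i\right\}\ .$$
A feasible table is a sequence of $n=n_1+\dots+n_t$ layers with sum $w$, of which $n_k$ have
type $k$, and in which no layer of type $k$ occurs more than $c_k$ times. The order of the layers
is immaterial, so we identify a table with its multiplicity function. Taking $c_k=n_k$ gives the
problem of \cite{Onn}, and taking $c_k=1$ gives the problem with {\em distinct layers}.

\vskip.2cm
The hardness proof needs three lemmas. Say that a pair $(n,a)$ is {\em attained} in a finite set
$V\subset\Z^d$ if some $n$-element subset of $V$ has sum $a$, and write $\Sigma U:=\sum_{x\in U}x$.
The first lemma is the device by which \cite{DLMO} forces all edges on one side of a hyperplane.

\begin{lemma}\label{force}
Let $V\subset\Z^d$ be finite and let $h_1,\dots,h_R$ be affine functions. Let $H$ be the set of
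their common zeros in $V$, and let $U$ be the union of the disjoint sets
$$U_i\ :=\ \{x\in V\ :\ h_1(x)=\dots=h_{i-1}(x)=0\,,\ h_i(x)>0\}\ ,\qquad i=1,\dots,R\ .$$
Suppose $n\geq1$ and all $h_i$ vanish at $\frac1na$. Then $(n,a)$ is attained in $H$ if and only
if $(n+|U|,a+\Sigma U)$ is attained in $V$.
\end{lemma}
\begin{proof}
If a subset of $H$ attains the first pair, then its union with $U$ attains the second. Conversely,
let $T\subseteq V$ attain the second. For small $\delta>0$ the affine function
$h:=\sum_i\delta^ih_i$ is positive on $U$, zero on $H$, and negative on the rest of $V$. We have
$$\sum_{x\in T}h(x)\ =\ n\,h(\tfrac1na)+\sum_{x\in U}h(x)\ =\ \sum_{x\in U}h(x)\ .$$
Hence $U\subseteq T\subseteq U\cup H$, and $T\setminus U$ attains $(n,a)$.
\end{proof}

For us $U$ will be exponentially large, and counting the points of a cube in a halfspace is
\#P-hard in general. So the $h_i$ must be chosen in such a way that $|U|$ and $\Sigma U$ can
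be computed.

We start from the problem E-MAJSAT, which is \NPPP-complete by \cite{LGM}: given a Boolean formula
$\psi(\xi,\eta)$, decide if there is a $\xi\in\{0,1\}^p$ for which more than half of all
$\eta\in\{0,1\}^s$ satisfy $\psi$.

\begin{lemma}\label{circuit}
The following problem is \NPPP-hard. Given a Boolean circuit $f$ with several outputs, and a
binary-encoded integer $n\geq1$ and integer vector $0\leq a\leq n\one$, decide if there are $n$
distinct inputs whose output vectors sum to $a$.
\end{lemma}
\begin{proof}
Take an instance of E-MAJSAT with $s\geq1$. Add a bit to $\eta$. When it is $0$ keep the value of
$\psi$, and when it is $1$ accept exactly the first $2^{s-1}-1$ values of the other $s$ bits.
The question is now whether some $\xi$ has at least $2^s$ accepted $\eta\in\{0,1\}^{s+1}$.

Put $n_0:=1$ and $n_i:=2^{i-1}=n_0+\dots+n_{i-1}$ for $i=1,\dots,s+1$, and let
$n:=n_0+\dots+n_{s+1}$. The inputs of $f$ are triples $(j,\xi,\eta)$, where the {\em level} $j$
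is a binary number with enough bits to reach $s+1$. The outputs and their prescribed sums are:
\begin{itemize}
\item
for $i=0,\dots,s+1$, a bit indicating that $j=i$, with sum $n_i$;
\item
for $i=1,\dots,s+1$, a block of $p$ bits which equals $\xi$ if $j<i$, equals $\one-\xi$ if $j=i$,
and equals $0$ if $j>i$, with sum $n_i\one$;
\item
a bit indicating that $j=s+1$ and $(\xi,\eta)$ is not accepted, with sum $0$.
\end{itemize}
A solution has $n_i$ inputs of level $i$. Let $\xi^*$ be the middle component of its input of level
$0$. Suppose all its inputs of level below $i$ have $\xi=\xi^*$. There are $n_i$ of these, so block
$i$ says that the $n_i$ vectors $\xi$ of level $i$ sum to $n_i\xi^*$. Being $0$-$1$ vectors, they
all equal $\xi^*$. By induction, level $s+1$ provides $2^s$ distinct $\eta$ with $(\xi^*,\eta)$
accepted. Conversely, given such a $\xi^*$, take $n_i$ triples $(i,\xi^*,\eta)$ for each $i$, using
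accepted $\eta$ at the last level. They have the prescribed sums.
\end{proof}

We now remove the circuit. In the terminology of Section 2, the next lemma says that recognizing
the Chow parameters of Boolean functions is hard.

\begin{lemma}\label{cube}
It is \NPPP-hard to decide if a binary-encoded pair $(n,a)$ is attained in $\{0,1\}^d$, with $d$
variable.
\end{lemma}
\begin{proof}
Let $f,n,a$ be an instance of Lemma \ref{circuit}, with $f$ built from two-input NAND gates.
Introduce a $0$-$1$ variable for each input bit and each gate, and one more variable $z$. Call
these variables {\em primary}. Define affine forms $\ell_1,\dots,\ell_R$ as follows:
$$g'+g''+2g+1-z\quad\mbox{for each gate $g$ with inputs $g',g''$}\,;\qquad
g+z\quad\mbox{for each output $g$}\ .$$
All forms take values in $\{0,\dots,5\}$. When $z=1$, a gate form is in $\{2,3\}$ if and only if
$g={\rm NAND}(g',g'')$. Give each form $\ell_i$ three new {\em private} variables and put
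$$h_i\ :=\ \ell_i-b_{i,0}-2b_{i,1}-4b_{i,2}\ .$$
Let $V=\{0,1\}^d$ be the cube on all variables, and let $H$ and $U$ be as in Lemma \ref{force}.
Each assignment of the primary variables extends to exactly one point of $H$, in which the private
variables are the binary digits of their forms. Let $a'\in\Z^d$ have entry $n$ at each primary
variable, entries $(n,2n,0)$ at the private variables of each gate form, and entries
$(2n-2a_k,a_k,0)$ at those of the form of output $k$.

We claim that the circuit instance is feasible if and only if $(2n,a')$ is attained in $H$.
Suppose it is feasible. For each of its $n$ inputs take two points of $H$: the one which has $z=1$
and records the computation of $f$ on this input, and the one with all primary variables
complemented. These $2n$ points are distinct. In each pair, each primary variable sums to $1$.
A gate form takes the values $2$ and $3$, so its private variables sum to $(1,2,0)$. An output form
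takes the values $2,0$ if the output is $1$, and the values $1,1$ otherwise, so its private variables
sum to $(0,1,0)$ or to $(2,0,0)$, respectively. The total is $a'$.

Conversely, let $T\subseteq H$ attain $(2n,a')$. For a gate form $\ell_i$, all points of $T$ have
$b_{i,1}=1$, and hence $\ell_i\in\{2,3\}$. So the $n$ points of $T$ with $z=1$ record correct
computations. Their inputs are distinct, since the input determines such a point. For an output form,
$b_{i,1}=1$ exactly when $g=z=1$. So the outputs of these $n$ computations sum to $a$, proving the claim.

At the point $\frac1{2n}a'$, both $\ell_i$ and $b_{i,0}+2b_{i,1}+4b_{i,2}$ equal $\frac52$ for a gate
form, and both equal $1$ for an output form. So Lemma \ref{force} applies, and the circuit instance
is feasible if and only if $(2n+|U|,a'+\Sigma U)$ is attained in $\{0,1\}^d$.

It remains to compute this pair. The points of $V$ with $h_1=\dots=h_{i-1}=0$ are freely
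parameterized by the primary variables and the private variables of $\ell_i,\dots,\ell_R$. The
condition $h_i>0$ involves at most seven of these parameters, and each coordinate is a function of
at most four. So $|U_i|$ and each coordinate of $\Sigma U_i$ are obtained by examining at most
$2^{11}$ assignments and multiplying by a power of two. Summing over $i$ completes the reduction.
\end{proof}

\begin{theorem}\label{tables}
Consider the huge $l\times m\times n$ table problem with $t$ types and bounded
repetitions, with $l,m,t$ variable and unary-encoded and all other data binary-encoded.
\begin{enumerate}
\item
Every feasible instance has a solution with a representation of polynomial length,
from which the multiplicity of any given layer is computable in polynomial time.
\item
Deciding feasibility is \NPPP-complete. It remains so for symmetric
$2\times m\times n$ tables with distinct layers and all column sums equal to $1$.
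\end{enumerate}
\end{theorem}
\begin{proof}
Let $d:=lm+1$, and let $\Delta$ be the largest of $1$ and all row and column sums. Then $L$ is
polynomial in the length of the input. Take a feasible table and let $y^k$ be the sum of its layers
of type $k$. The vector $(n_k,y^k)$ has a bounded decomposition over $\{(1,z):z\in S_k\}$ with all
bounds $c_k$. Replace it by the decomposition of Theorem \ref{tic}. Doing so for each $k$ gives
another feasible table. We represent it by listing, for each $k$, the polynomial $\varphi_k$ and the
at most $3L$ exceptional layers with their multiplicities. Any other layer $z$ of type $k$ has
multiplicity $c_k$ if $\varphi_k(1,z)\leq-1$, and multiplicity $0$ if $\varphi_k(1,z)\geq1$, and one
of these holds. This proves part 1.

For membership in \NPPP, guess such a list, with the exceptional multiplicities of type $k$ in
$\{0,\dots,c_k\}$. Fix a polynomial-time procedure which approximates the $\varphi_k$ to within
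$\frac12$, and give a nonexceptional layer of type $k$ multiplicity $c_k$ if the computed value is
negative, and $0$ otherwise. Then every guess defines a multiplicity function $\lambda$ which respects
the bounds and is computable in polynomial time. The numbers $\sum_{z\in S_k}\lambda_z$ and
$\sum_{z\in S_k}\lambda_zz_{i,j}$ are sums of nonnegative polynomial-time computable integers over
strings of polynomial length. So they are values of \#P functions, and we obtain them from the oracle.
Accept if they agree with $n_1,\dots,n_t$ and, after summing over $k$, with $w$. An accepted guess is a
feasible table, and by part 1 every feasible instance has an accepted guess.

For hardness, let $(n,a)$ and $d$ be an instance of Lemma \ref{cube}, where we may assume $n\geq1$ and
$0\leq a\leq n\one$. Consider $2\times2d$ layers with all column sums $1$ and both row sums $d$. Such a
layer is determined by its first row, which is an arbitrary member of
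$$V\ :=\ \left\{(x,x')\in\{0,1\}^{2d}\ :\ \sum_{i=1}^d(x_i+x'_i)=d\right\}\ .$$
Apply Lemma \ref{force} with $h_i:=x_i+x'_i-1$ for $i=1,\dots,d$. Then $H$ consists of the points
$(x,\one-x)$ with $x\in\{0,1\}^d$. So $(n,a)$ is attained in $\{0,1\}^d$ if and only if the pair
$$\bar n\ :=\ n+|U|\,,\qquad\bar a\ :=\ (a,n\one-a)+\Sigma U$$
is attained in $V$. Here $U_d=\emptyset$, and for $i<d$ we have
$|U_i|=2^{i-1}\binom{2d-2i}{d-i-1}$. The average of $x_j$, and of $x'_j$, over $U_i$ is $\frac12$ for
$j<i$, is $1$ for $j=i$, and is $\frac{d-i-1}{2d-2i}$ for $j>i$. So we can compute $\bar n$ and
$\bar a$ in polynomial time. Finally, $(\bar n,\bar a)$ is attained in $V$ exactly when there is a
symmetric $2\times2d\times\bar n$ table with distinct layers of this type whose matrix of vertical sums
has rows $\bar a$ and $\bar n\one-\bar a$.
\end{proof}

The same verification shows that the problem of Lemma \ref{cube} is in \NPPP, so recognizing Chow
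parameters of Boolean functions is \NPPP-complete too. It also shows that the representations in part 1
cannot be found in polynomial time, even with a counting oracle, unless
$\mathrm{P}^{\mathrm{PP}}=\NPPP$.

\vskip.2cm
A $2\times m$ layer with column sums $1$ and row sums $k,m-k$ is the same thing as a $k$-subset of $m$
vertices. A table of distinct such layers is therefore a $k$-uniform hypergraph, and the first row of
its vertical sums is the degree sequence. This row determines the number of layers, which is its sum
divided by $k$, and hence also the second row. So Theorem \ref{tables} has the following consequence.

\begin{corollary}\label{hypergraphs}
Deciding if a binary-encoded vector is the degree sequence of a $k$-uniform hypergraph
without repeated edges, with $k$ part of the input, is \NPPP-complete.
\end{corollary}

Theorem \ref{tables} shows that, unless P $=$ NP, the tractability with parameters $l,t$ proved in
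\cite{Onn} does not extend to distinct layers. The same is true of the parameters $l,m$.

\begin{proposition}\label{four}
The huge $2\times4\times n$ table problem with distinct layers and a variable number $t$ of types
is NP-hard.
\end{proposition}
\begin{proof}
It is NP-hard to decide if some $p$ of the distinct positive integers $\alpha_1,\dots,\alpha_t$ sum to
$\beta$, by the usual reduction from exact cover by $3$-sets. Let $M:=1+\max_k\alpha_k$. Give type $k$
column sums $(1,\alpha_k,M-\alpha_k,M+1)$ and row sums $(M+1,M+1)$. A layer of this type is determined by
the first three entries of its first row, which form an arbitrary integer point $x$ of the box
$[0,1]\times[0,\alpha_k]\times[0,M-\alpha_k]$. Let $V\subset\Z^{t+3}$ consist of these points, for all
$k$, each preceded by the $k$th unit vector.

Apply Lemma \ref{force} with the single function $Mx_1-x_2-x_3$, with $n:=t$, and with
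$a:=(\one,p,\beta,pM-\beta)$. In box $k$ this function vanishes only at $0$ and at
$(1,\alpha_k,M-\alpha_k)$. So $(t,a)$ is attained in $H$ if and only if some $p$ of the $\alpha_k$ sum to
$\beta$. The set $U$ consists of all other points with $x_1=1$, so $\Sigma U$ is easy to compute. The
vector $a+\Sigma U$ prescribes the numbers $n_k$ and three vertical sums, and these determine the other
five. If one of the sums is negative we output a fixed infeasible instance, and otherwise we output
this table instance.
\end{proof}

Our last result concerns huge $n$-fold integer programs as defined in \cite{Onn}. We are given an integer
matrix $A$ with $d$ columns, a vector $b^0\in\Z^d$, and for $k=1,\dots,t$ integer vectors $b^k,l^k,u^k$ and
a positive integer $n_k$. We seek $n_1+\dots+n_t$ {\em bricks} in $\Z^d$ with sum $b^0$, where the $n_k$
bricks of type $k$ satisfy $Az=b^k$ and $l^k\leq z\leq u^k$. A vector may now qualify for several types,
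so requiring distinct bricks links the types.

\begin{theorem}\label{nfold}
Deciding if a huge $n$-fold integer program has a solution with pairwise distinct bricks, with $A$
arbitrary, $d$ and $t$ variable and unary-encoded, and finite binary-encoded data, is \NPPP-complete.
It remains so when $A$ is totally unimodular.
\end{theorem}
\begin{proof}
Tables are the special case in which $A$ is the incidence matrix of a complete bipartite graph, so
hardness follows from Theorem \ref{tables}. For membership, let $S_k$ be the set of points $(1,z)$ with $z$
an admissible brick of type $k$, and choose $\Delta\geq1$ to bound the absolute values of all entries of the
$l^k$ and $u^k$. A solution with distinct bricks is a coloring whose class sums $(n_k,y^k)$, $k=1,\dots,t$,
satisfy $\sum_ky^k=b^0$. Guess the polynomials of Corollary \ref{colors} and evaluate them by a fixed
approximation procedure. Give each point the allowed color which wins all its comparisons, or color $0$ if
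there is none. Every guess defines a coloring computable in polynomial time. The coordinates of its class
sums are differences of values of \#P functions, so the oracle lets us check whether it is a solution. By
Corollary \ref{colors}, some guess succeeds whenever a solution exists.
\end{proof}

\section{Open problems}

We do not know how many terms are needed in Theorem \ref{tic}. Our bound is governed by the correlation
$\Omega(L^{-2})$ in Lemma \ref{fourier}, where one factor $L$ comes from the partial sums and the other from
the volume of a small cube. What is the true order of this correlation, and is there a choice of
decomposition which does better than the lexicographic one?

Our representation of a table answers the question of how often a given layer occurs. The sparse
representation of \cite{Onn} also produces the $i$th layer from the binary number $i$. Does every feasible
instance with distinct layers have a solution, in some order, whose $i$th layer is computed by a circuit of
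polynomial size, or would this collapse some complexity classes?

Lastly, one may ask whether a given pair $(n,a)$ is the vector of Chow parameters of a {\em linear threshold}
function, see \cite{DDFS} for background. This problem is in \NPPP, since the weights can be guessed. The
functions built in Lemma \ref{cube} need not be threshold functions, and we do not know whether the problem
is complete for this class.

\end{document}
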